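# Which Varieties of Regret Can Be Minimized?

Claude

*Autonomous unpublished manuscript*

## Abstract

We attach a scale-sensitive dimension $\dim_\epsilon$ to every set $\Phi$ of linear transformations of mixed strategies. If the action set or $\Phi$ is finite, the minimax expected $\Phi$-regret is at least $\epsilon T$ for $T\le\dim_\epsilon$, and at most $\epsilon T+\dim_\epsilon$ for all $T$. There is no other dependence on the number of actions or transformations. We then turn to observed regret, with unrestricted bounded rewards. Against an adaptive adversary, exponential regret matching is optimal to within a factor $O(\sqrt{\ln n})$ for every variety between external and swap regret on $n$ actions. On countable action sets, no-observed-regret and no-expected-regret are achievable for the same sets $\Phi$, which we characterize. For translations by a ball in a finitely generated group, observed regret is governed by growth and expected regret by amenability.

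## 1 Introduction

Every set $\Phi$ of transformations defines a variety of regret (Greenwald and Jafari, 2003). Marks, Greenwald and Gondek (2004) compare these varieties and distinguish the *expected* regret of the mixed strategies from the *observed* regret of the sampled actions. They bound both by $\sqrt{2T\ln|\Phi|}$ over $T$ rounds. We ask what property of $\Phi$ determines how hard its regret is to minimize.

For external regret the answer is the Littlestone dimension or one of its extensions (Littlestone, 1988; Ben-David, Pál and Shalev-Shwartz, 2009; Raman, Subedi and Tewari, 2023). We know of no counterpart for general $\Phi$. Rakhlin, Sridharan and Tewari (2011) give upper bounds by sequential complexity, but these can be far from tight. Dann et al. (2024) show that the standard reduction to external regret does not preserve rates. Dagan et al. (2024) and Peng and Rubinstein (2024) show that if $M$ rounds give average external regret $\epsilon$, then $M^{O(1/\epsilon)}$ rounds give average expected swap regret $O(\epsilon)$. This leaves a wide range for the intermediate varieties, and it does not identify those that are easier than external regret.

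Our main result, Theorem 5, answers the question for expected regret whenever the action set or $\Phi$ is finite. The number $\tau(\epsilon)$ of rounds needed to bring the average regret below $\epsilon$ satisfies

$$\dim_\epsilon\;<\;\tau(\epsilon)\;\le\;1+\frac{\dim_{\epsilon-\delta}}{\delta}\qquad(0<\delta<\epsilon). \tag{1}$$

Here $\dim_\epsilon$ is the greatest depth of a tree of transformations in which each node is the average of its children, and the children of each node move every strategy by at least $\epsilon$ on average.

Two ideas in the proof come from elsewhere. Martingales of posteriors are the basic tool for repeated games with incomplete information (Aumann and Maschler, 1995), whose values can be written as optima over martingales (Gensbittel, 2015). Building a convex function from the distances to a sequence of derived sets is a method of Lancien (1995) for renorming Banach spaces. The new step is Lemma 3. It shows that a variety that is hard on average is hard in every round along every path, with only a linear loss in the horizon.

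Section 2 defines the dimension and proves the lower bound. Section 3 builds a regret-matching algorithm from the dimension and then treats observed regret. Section 4 characterizes the no-regret property on countable action sets and works out the case of groups.

## 2 Transformations and Regret

### 2.1 The Model

The action set $N$ is finite or countable, and $Q$ is the set of distributions on $N$, written as row vectors. We identify an action with its point mass. Reward vectors come from a nonempty set $\mathcal R\subseteq[0,1]^N$. Rewards are *unrestricted* if $\mathcal R=[0,1]^N$.

In round $t$ the agent picks $q^t\in Q$ and the adversary picks $r^t\in\mathcal R$. An action $a^t$ is then drawn from $q^t$, and $r^t$ is revealed.

### 2.2 Transformations

Let $\Phi$ be a nonempty set of row-stochastic matrices indexed by $N$, and let $K$ be its convex hull. We identify a map $N\to N$ with its zero-one matrix. The constant maps form $\Phi_{ext}$, and all maps form $\Phi_{swap}$. For $P,P'\in K$ define

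$$\rho_P(r,q)=r\cdot(qP-q),\qquad v(q,P)=\sup_{r\in\mathcal R}\rho_P(r,q),$$

$$\|P-P'\|=\sup_{q\in Q,\,r\in\mathcal R}|r\cdot(qP-qP')|.$$

We call $q$ an *$\epsilon$-fixed point* of $P$ if $v(q,P)\le\epsilon$. With unrestricted rewards, $v(q,P)$ is the total variation distance $\mathrm{TV}(qP,q)$.

The set $K$ has diameter at most $1$ in the seminorm $\|\cdot\|$. The function $v$ is convex in each argument and $1$-Lipschitz in $P$.

### 2.3 Regret

For a sequence of strategies $x^t$, let

$$R^T_\Phi(\{r^t\},\{x^t\})=\sup_{\phi\in\Phi}\sum_{t=1}^T\rho_\phi(r^t,x^t).$$

Taking the supremum over $K$ gives the same value. Expected regret is the case $x^t=q^t$, and observed regret is the case $x^t=a^t$.

Let $V_T$ be the infimum, over algorithms that compute $q^t$ from $r^1,\dots,r^{t-1}$, of the worst-case expected regret. Let $\tau(\epsilon)$ be the least $T\ge1$ with $V_T<\epsilon T$.

Let $W_T$ be the minimax expectation of observed regret. Here both sides may randomize and may use the past actions, so the adversary is adaptive. Against a fixed reward sequence, playing $\mathbb E[a^t]$ gives expected regret no larger than the expectation of observed regret, by Jensen's inequality. Hence $V_T\le W_T$.

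### 2.4 The Dimension of a Variety

For a random element $X$ of $K$ with finitely many values, define its *gap*

$$\gamma(X)=\inf_{q\in Q}\mathbb E\,v(q,X).$$

**Definition 1** *A* tree of depth $d$ *is a finite rooted tree with all leaves at depth $d$ and a label $P_u\in K$ at each node $u$. Each internal node $u$ carries a distribution on its children, under which the mean of their labels is $P_u$. The gap $\gamma_u$ is the gap of the label of a random child. For $\epsilon>0$, an* $\epsilon$-tree *is a tree with $\gamma_u\ge\epsilon$ at every internal node. The* dimension *$\dim_\epsilon=\dim_\epsilon(\Phi,\mathcal R)$ is the supremum of the depths of $\epsilon$-trees.*

For example, take $n$ actions and unrestricted rewards. If $\Phi$ consists of all permutations, the uniform strategy is fixed by all of $K$, so $\dim_\epsilon=0$.

If $\Phi=\Phi_{ext}$, label a node by the matrix whose rows are all uniform on a set of $2^j$ actions, and let its children correspond to the two halves of that set. The halves are at distance $1$ from each other, so the gap is at least $1/2$. Thus $\dim_{1/2}\ge\lfloor\log_2n\rfloor$.

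**Proposition 2** *Let $u_0,\dots,u_T$ be the random path from the root in a tree of depth $T$. Then*

$$V_T\ge\mathbb E\sum_{t=1}^T\gamma_{u_{t-1}}.$$

**Proof**

Fix an algorithm and $\eta>0$. In round $t$, move to $u_t$ and choose $r^t$ with $\rho_{P_{u_t}}(r^t,q^t)\ge v(q^t,P_{u_t})-\eta$. By induction, $q^t$ is determined by $u_{t-1}$ and $r^t$ is determined by $u_t$. The labels along the path form a martingale, so

$$\mathbb E\,\rho_{P_{u_T}}(r^t,q^t)=\mathbb E\,\rho_{P_{u_t}}(r^t,q^t)\ge\mathbb E\,\gamma_{u_{t-1}}-\eta.$$

Sum over $t$. Some path attains at least the mean, and its last label lies in $K$. Now let $\eta\to0$. ∎

## 3 Regret Matching

### 3.1 A Potential for Each Variety

Fix $\epsilon>0$ and suppose $d=\dim_\epsilon$ is finite. For $0\le j\le d$, let $K_j$ be the set of root labels of $\epsilon$-trees of depth $j$. These sets are nonempty, and $K_0=K$.

Each $K_j$ is convex. Given two $\epsilon$-trees of depth $j\ge1$, attach the children of both roots to one new root, and multiply their probabilities by $\lambda$ and $1-\lambda$ respectively. The new root has gap at least $\epsilon$, and its label is the corresponding convex combination.

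Define

$$f(P)=\sum_{j=0}^d\operatorname{dist}(P,K_j),$$

where distance is measured in $\|\cdot\|$. The term $j=0$ vanishes on $K$, so $f$ is $d$-Lipschitz and $0\le f\le d$.

**Lemma 3** *For every random element $X$ of $K$ with finitely many values,*

$$\mathbb Ef(X)-f(\mathbb EX)\ge\gamma(X)-\epsilon.$$

**Proof**

Put $x_j=\operatorname{dist}(\mathbb EX,K_j)$ and $y_j=\mathbb E\operatorname{dist}(X,K_j)$. Since $K_j$ is convex, $y_j\ge x_j$. We claim that

$$y_j<\gamma(X)-\epsilon\quad\Longrightarrow\quad j<d\ \text{ and }\ x_{j+1}\le y_j. \tag{2}$$

To see this, take $0<\eta<\gamma(X)-\epsilon-y_j$. Replace each value of $X$ by a nearly closest point of $K_j$, obtaining $X'$ with $\mathbb E\|X-X'\|\le y_j+\eta$. Because $v$ is $1$-Lipschitz,

$$\gamma(X')\ge\gamma(X)-y_j-\eta\ge\epsilon.$$

Each value of $X'$ is the root of an $\epsilon$-tree of depth $j$. Joining these trees under a root labeled $\mathbb EX'$ gives an $\epsilon$-tree of depth $j+1$. Hence $j<d$ and $x_{j+1}\le\|\mathbb EX-\mathbb EX'\|\le y_j+\eta$. Letting $\eta\to0$ proves (2).

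Let $J$ be the least index with $y_J\ge\gamma(X)-\epsilon$. By (2), such an index $J\le d$ exists. Then

$$\sum_{j=0}^d(y_j-x_j)\;\ge\;\sum_{j<J}(x_{j+1}-x_j)+(y_J-x_J)\;=\;y_J\;\ge\;\gamma(X)-\epsilon.$$

The first inequality uses (2) for $j<J$ and $y_j\ge x_j$ for $j>J$. The equality uses $x_0=0$. ∎

### 3.2 Regret Matching Bounds

After $t$ rounds, cumulative regret is the affine function $h^t(P)=\sum_{s\le t}\rho_P(r^s,q^s)$ on $K$. Define the convex potential

$$\Psi(h)=\sup_{P\in K}\,\bigl(h(P)-f(P)\bigr),$$

and write $\rho(r,q)$ for the function $P\mapsto\rho_P(r,q)$.

**Lemma 4 (Approximate Fixed Point Strategy)** *Suppose $N$ or $\Phi$ is finite. For every cumulative regret function $h$,*

$$\inf_{q\in Q}\,\sup_{r\in\mathcal R}\Psi\bigl(h+\rho(r,q)\bigr)\le\Psi(h)+\epsilon.$$

**Proof**

The inner supremum equals $\sup_{P\in K}G(q,P)$, where $G(q,P)=v(q,P)+h(P)-f(P)$. The function $G$ is convex in $q$, and it is Lipschitz in $P$ uniformly in $q$. By hypothesis $K$ is a bounded subset of a finite-dimensional space. So for each $\eta>0$ there is a finite $K'\subseteq K$ with

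$$\sup_{P\in K}G(q,P)\le\max_{P\in K'}G(q,P)+\eta\quad\text{for all }q.$$

For finitely many convex functions on a convex set, the infimum of their maximum equals the infimum of some fixed convex combination of them (Fan, Glicksberg and Hoffman, 1957). Thus, for some random element $X$ of $K'$,

$$\begin{aligned}\inf_q\max_{P\in K'}G(q,P)&=\gamma(X)+h(\mathbb EX)-\mathbb Ef(X)\\&\le\epsilon+h(\mathbb EX)-f(\mathbb EX)\\&\le\epsilon+\Psi(h).\end{aligned}$$

The second line is Lemma 3. Let $\eta\to0$. ∎

Our algorithm plays a strategy $q^t$ with

$$\sup_r\Psi\bigl(h^{t-1}+\rho(r,q^t)\bigr)\le\Psi(h^{t-1})+\epsilon+\eta, \tag{3}$$

where $\eta>0$ is arbitrary. If $P$ attains the supremum defining $\Psi(h^{t-1})$, then $P$ is a subgradient of $\Psi$ there, and (3) gives $v(q^t,P)\le\epsilon+\eta$. So this is regret matching with potential $\Psi$ and approximate fixed points.

**Theorem 5 (Characterization)** *Suppose $N$ or $\Phi$ is finite, and let $\mathcal R$ be any reward set. For every $\epsilon>0$,*

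$$V_T\ge\epsilon T\quad\text{for all }T\le\dim_\epsilon,$$

$$V_T\le\epsilon T+\dim_\epsilon\quad\text{for all }T.$$

*Consequently (1) holds.*

**Proof**

For the first bound, truncate an $\epsilon$-tree at depth $T$ and apply Proposition 2.

For the second, we may assume $d=\dim_\epsilon$ is finite. Since $0\le f\le d$, inequality (3) gives

$$\sup_{P\in K}h^T(P)\le\Psi(h^T)+d\le\Psi(0)+(\epsilon+\eta)T+d\le(\epsilon+\eta)T+d.$$

Let $\eta\to0$.

The first bound gives the left side of (1). The second, at scale $\epsilon-\delta$, gives $V_T<\epsilon T$ whenever $T>\dim_{\epsilon-\delta}/\delta$. ∎

Both sides of (1) are attained up to constants. For external regret on $n\ge2$ actions, $\dim_{1/2}$ and $\tau(1/2)$ are both of order $\ln n$.

For external regret on two actions, $\tau(\epsilon)$ is of order $\epsilon^{-2}$. Here $K$ is the interval $[0,1]$, and $\gamma(X)\le\mathbb E|X-\mathbb EX|\le2(\mathbb EX-\min X)$. Every internal node of an $\epsilon$-tree therefore has a child whose label is smaller by at least $\epsilon/2$. Hence $\dim_\epsilon\le2/\epsilon$, and the factor $1/\delta$ is needed at $\delta=\epsilon/2$.

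The theorem also shows that hard instances can always be taken in a simple form.

**Corollary 6** *Let $N$ be finite and $\mathcal R$ closed and convex. Suppose $V_T\ge(\epsilon+\delta)T$ with $\epsilon,\delta>0$, and let $d=\lceil\delta T\rceil$. Then there is a joint distribution of $\phi\in\Phi$ and $r^1,\dots,r^d\in\mathcal R$ such that*

$$\mathbb E\bigl[\rho_\phi(r^t,a)\mid r^1,\dots,r^{t-1}\bigr]\ge\epsilon\quad\text{for every }t\le d\text{ and every }a\in N.$$

**Proof**

By Theorem 5 there is an $\epsilon$-tree of depth $d$. Consider a node whose children have labels $P_i$ and probabilities $w_i$. The sum $\sum_iw_i\rho_{P_i}(r_i,q)$ is bilinear in $q$ and the tuple $(r_i)$. By the minimax theorem, one tuple makes it at least $\epsilon$ for all $q$.

Label the edges with these reward vectors. Follow a random path, and draw $\phi\in\Phi$ with conditional mean equal to the label of the leaf. The required inequality holds given the node at depth $t-1$, and hence also given the earlier rewards. ∎

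One consequence is that a choice among hard problems does not make them easy. Take finitely many problems, each satisfying the hypotheses of Corollary 6, and let the agent decide in each round which one to play. Let a transformation consist of one $\phi$ for each problem. Running the distributions independently forces average regret $\epsilon$ for $\delta T$ rounds, however many problems there are.

### 3.3 Observed Regret Matching

We first record the known bound for exponential regret matching, with approximate fixed points allowed (compare Marks, Greenwald and Gondek, 2004, Corollary 9).

**Lemma 7** *Suppose $\Phi$ is finite, $\epsilon\ge0$, and every $P\in K$ has an $\epsilon$-fixed point supported on $S\subseteq N$. Then some algorithm plays only in $S$ and has observed regret at most $\epsilon T+\sqrt{2T\ln|\Phi|}$ in expectation against every adaptive adversary.*

**Proof**

Run exponential weights over $\Phi$ with gains $\rho_\phi(r^t,a^t)\in[-1,1]$, and let $P^t\in K$ be the weighted average transformation. The standard bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) says that observed regret is at most $\sum_t\rho_{P^t}(r^t,a^t)+\sqrt{2T\ln|\Phi|}$. Let $q^t$ be an $\epsilon$-fixed point of $P^t$ supported on $S$, and take expectations. ∎

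The average of $q,qP,\dots,qP^{L-1}$ is a $1/L$-fixed point of $P$. Hence $W_T\le\sqrt{2T\ln|\Phi|}$ for every finite $\Phi$.

Lower bounds of a similar form are known for swap regret (Blum and Mansour, 2007; Ito, 2020) and for sparse swaps (Hait et al., 2025). We prove one for all varieties between external and swap regret. The device of retiring frequently played actions comes from Blum and Mansour.

A set $S\subseteq N$ is *shattered* by $\Phi\subseteq\Phi_{swap}$ if there are actions $b_a^+\ne b_a^-$, for $a\in S$, with the following property. For each $\sigma\in\{+1,-1\}^S$, some $\phi_\sigma\in\Phi$ maps every $a\in S$ to $b_a^{\sigma_a}$. The *Natarajan dimension* $D$ is the largest size of a shattered set. On $n$ actions, Natarajan's lemma gives $|\Phi|\le n^{3D}$ (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4).

**Theorem 8** *There is an absolute constant $c>0$ with the following property. For $n\ge2$ actions, unrestricted rewards, any $\Phi$ with $\Phi_{ext}\subseteq\Phi\subseteq\Phi_{swap}$, and any $T$,*

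$$c\min\{T,\sqrt{DT}\}\le W_T\le\min\{T,\sqrt{2T\ln|\Phi|}\}.$$

*The two sides differ by a factor $O(\sqrt{\ln n})$.*

**Proof**

Only the lower bound remains to be proved. Let $k=\min\{D,T\}\ge1$, and fix a shattered set $S$ of size $k$. Put

$$B=\lceil2T/k\rceil\le3T/k,\qquad\beta=\tfrac1{100}\sqrt{k/T}.$$

Call an action *live* in round $t$ if it lies in $S$ and was played fewer than $B$ times before that round. With independent uniform signs $\xi^t_i$, the adversary sets

$$r^t_i=\tfrac12+\tfrac14\xi^t_i+\beta\,\mathbf 1\{i\text{ is live in round }t\}.$$

Let $R$ be the observed regret, and let $U$ be the number of rounds in which $a^t$ is not live. Since $a^t$ is independent of $\xi^t$, the sum $\sum_t\xi^t_{a^t}$ has mean zero.

*Case 1: $\mathbb EU>T/400$.* At most $T/B\le k/2$ actions are played $B$ times. So at least $k/2$ actions of $S$ stay live throughout. Averaging the regrets of the constant maps to those actions gives

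$$\mathbb ER\ge\beta\,\mathbb EU-\frac1{2k}\sum_{a\in S}\mathbb E\Bigl|\sum_t\xi^t_a\Bigr|\ge\frac{\sqrt{kT}}{40000}-\frac{\sqrt T}2. \tag{4}$$

*Case 2: $\mathbb EU\le T/400$.* For $a\in S$, let $\nu_a\le B$ count the rounds in which $a$ is played while live. Let $Y_a$ be the sum of $(\xi^t_{b_a^+}-\xi^t_{b_a^-})/2$ over those rounds. Let $Z_\sigma$ be the sum of $\xi^t_{\phi_\sigma(a^t)}$ over the rounds in which $a^t$ is not live. Then

$$\sum_t\xi^t_{\phi_\sigma(a^t)}=M+\sum_{a\in S}\sigma_aY_a+Z_\sigma,$$

where $M$ has mean zero and does not depend on $\sigma$. Choosing $\sigma_a$ to be the sign of $Y_a$ yields

$$\mathbb ER\ge\frac14\Bigl(\sum_{a\in S}\mathbb E|Y_a|-\mathbb E\max_\sigma(-Z_\sigma)\Bigr)-\beta T. \tag{5}$$

Each live play of $a$ changes $Y_a$ by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Hence $\mathbb EY_a^2=\mathbb E\nu_a/2$. Such a play raises the running value of $Y_a^4+3(B-\nu_a)Y_a^2$ by $\frac12+\frac32(B-\nu_a-1)\le\frac32B$ in conditional expectation. Hence $\mathbb EY_a^4\le\frac32B\,\mathbb E\nu_a$.

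Hölder's inequality, in the form $(\mathbb EY_a^2)^3\le(\mathbb E|Y_a|)^2\,\mathbb EY_a^4$, now gives $\mathbb E|Y_a|\ge\mathbb E\nu_a/\sqrt{12B}$. Therefore

$$\sum_{a\in S}\mathbb E|Y_a|\ge\frac{T-\mathbb EU}{\sqrt{12B}}\ge0.16\sqrt{kT}.$$

For each $\sigma$ and $\lambda>0$, the inequality $\cosh\lambda\le e^{\lambda^2/2}$ gives $\mathbb E\exp(-\lambda Z_\sigma-\lambda^2U/2)\le1$. Sum over the $2^k$ values of $\sigma$ and apply Jensen's inequality. With $\lambda=24\sqrt{k/T}$ we get

$$\mathbb E\max_\sigma(-Z_\sigma)\le\frac{k\ln2}\lambda+\frac{\lambda T}{800}\le0.06\sqrt{kT}.$$

So (5) gives $\mathbb ER\ge0.015\sqrt{kT}$.

Together with (4), this proves $W_T\ge c\sqrt{kT}$ when $k$ exceeds an absolute constant. For smaller $k$, independent fair-coin rewards already force external regret of order $\sqrt T$. ∎

For example, the nondecreasing maps of $\{1,\dots,n\}$ number at most $4^n$. They shatter $\{1,\dots,n-1\}$, with $b_a^-=a$ and $b_a^+=a+1$. Their minimax observed regret is therefore $\Theta(\min\{T,\sqrt{nT}\})$.

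## 4 No Regret

In this section rewards are unrestricted, and both $N$ and $\Phi$ may be infinite.

### 4.1 Definitions and Characterization

**Definition 9** *An algorithm is* no-expected-$\Phi$-regret *if $\limsup_TR^T_\Phi(\{r^t\},\{q^t\})/T\le0$ on every reward sequence. It is* no-observed-$\Phi$-regret in expectation *if $\limsup_T\mathbb E\,R^T_\Phi(\{r^t\},\{a^t\})/T\le0$ on every reward sequence.*

These notions are due to Marks, Greenwald and Gondek (2004), who show that the second implies the first. In the first notion, as in Section 2.3, $q^t$ is a function of the past rewards. We prove that the two are achievable for the same varieties.

**Theorem 10** *Let $N$ be countable, let rewards be unrestricted, and let $\Phi$ be any nonempty set of stochastic matrices. The following are equivalent.*

*(a) Some algorithm is no-expected-$\Phi$-regret.*

*(b) Some algorithm is no-observed-$\Phi$-regret in expectation.*

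*(c) For every $\epsilon>0$ there is a finite $S\subseteq N$ such that every $P\in K$ has an $\epsilon$-fixed point supported on $S$.*

*When they hold, (b) can be achieved against adaptive adversaries as well.*

**Proof**

*(b) implies (a).* Play $\mathbb E[a^t]$, as in Section 2.3.

*(a) implies (c).* Fix the algorithm and $\epsilon\in(0,1)$. For each $q$, choose a finite set $A(q)$ of $q$-mass at least $1-\epsilon$. Call $r\in\{0,1\}^N$ *admissible* for $q$ if it equals $1$ outside $A(q)$.

Consider the finite reward sequences in which each $r^t$ is admissible for the algorithm's $q^t$, and the expected regret exceeds $\epsilon t$ after each round $t$. Together with the empty sequence, they form a finitely branching tree. By (a) it has no infinite branch, so it is finite by König's lemma. Let $S$ be the union of the sets $A(q)$ over the strategies $q$ that the algorithm plays after these sequences.

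Fix $P\in K$. In each round, answer $q$ with the admissible vector that has $r_b=1$ exactly when $b\notin A(q)$ or $(qP)_b>q_b$. Then

$$\rho_P(r,q)\ge v(q,P)-\epsilon.$$

Let $T$ be the first time that this sequence leaves the tree. The regret is then at most $\epsilon T$, so $v(q^t,P)\le2\epsilon$ for some $t\le T$. Conditioning $q^t$ on $A(q^t)\subseteq S$ moves it by at most $\epsilon$ in total variation. The result is a $4\epsilon$-fixed point of $P$ supported on $S$.

*(c) implies (b).* Fix $\epsilon$ and its set $S$. Let $\tilde r$ agree with $r$ on $S$ and equal $1$ elsewhere. For $a\in S$,

$$\rho_\phi(r,a)\le\rho_\phi(\tilde r,a)=1-r_a-\sum_{b\in S}\phi_{ab}(1-r_b).$$

The right side depends on $\phi$ only through its $S\times S$ block. So there is a finite $\Phi'\subseteq\Phi$ whose members approximate all these functions to within $\epsilon$, uniformly in $r$ and $a\in S$. Apply Lemma 7 to $\Phi'$ and the rewards $\tilde r^t$. In expectation, the observed $\Phi$-regret is at most $2\epsilon T+\sqrt{2T\ln|\Phi'|}$.

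Thus for each $j$ there is a block algorithm of some length $T_j$ whose regret is at most $3T_j/j$ in expectation. Repeat the $j$th block until at least $jT_{j+1}$ rounds have passed in total, and then move on to $j+1$. Regret is subadditive over blocks. The complete blocks contribute $o(T)$, and an unfinished block of type $j+1$ contributes at most $T/j$. ∎

### 4.2 Examples

Condition (c) holds for internal regret on an infinite action set, by taking the uniform strategy on $\lceil1/\epsilon\rceil$ actions. It also holds for the maps that follow the edges of a locally finite graph, by averaging iterates within a ball of radius $\lceil1/\epsilon\rceil$. This is the setting of Bowling and Zinkevich (2012).

Condition (c) fails for the set of all translations of $\mathbb Z$. In that case $V_T=T$: give reward $0$ on a finite set carrying almost all of $q^t$, give reward $1$ elsewhere, and translate far away. Yet $\dim_\epsilon=0$, because any finitely many translations nearly fix the uniform strategy on a long interval. So the finiteness hypothesis in Theorem 5 cannot simply be dropped.

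Now let $G$ be a nontrivial group with a finite symmetric generating set $S$ that contains the identity. Take $N=G$ and let $\phi_g$ be the map $a\mapsto ag$. Put

$$\kappa=\inf_{q\in Q}\max_{g\in S}\mathrm{TV}(q\phi_g,q).$$

Reiter's criterion states that $G$ is amenable if and only if $\kappa=0$ (see Paterson, 1988).

**Theorem 11** *Let $\Phi=\{\phi_g:g\in S^k\}$ with $k\ge1$, and let rewards be unrestricted. Then*

$$W_T=\Theta\bigl(\min\{T,\sqrt{T\ln|S^k|}\}\bigr).$$

*If $G$ is amenable, then $V_T=0$. Otherwise $V_T=\Theta(\min\{T,\sqrt{kT}\})$, with constants depending only on $G$ and $S$.*

**Proof**

Write $s=|S|$. The upper bounds in both $\Theta$ estimates follow from Lemma 7, together with $V_T\le W_T\le T$ and $|S^k|\le s^k$.

For the lower bound on $W_T$, use independent fair-coin rewards. The actions $a^tg$ are distinct for distinct $g$. So the total rewards of the $|S^k|$ transformations are independent binomial variables, while the agent earns $T/2$ in expectation. It is standard that the mean of their maximum exceeds $T/2$ by the stated order.

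Suppose $\kappa=0$. A strategy that each generator moves by at most $\eta$ is moved by at most $k\eta$ by each element of $\Phi$. Hence $V_T\le0$, and constant rewards give equality.

Suppose $\kappa>0$. Put $\ell=\min\{k,T\}$, $m=\lfloor T/\ell\rfloor$ and $\delta=1/(4\lceil\sqrt m\rceil)$. For $p\in[0,1]^S$, let

$$A(p)=\frac1s\sum_{g\in S}\bigl((1-p_g)I+p_g\phi_g\bigr).$$

We build a tree whose labels are products $A_\ell\cdots A_1\in K$. Every factor starts at $A(\frac12,\dots,\frac12)$.

Stage $j=1,\dots,\ell$ has $m$ steps and changes only $A_j=A(p)$. While $p$ is in the open cube, a step picks $g\in S$ uniformly and adds $\pm\delta$ to $p_g$ with a fair sign. Once $p$ reaches the boundary, it stays there. The last step of the stage also replaces $A_j$ by a random $\phi_g$, $g\in S$, with the same mean. Finally, pad the tree to depth $T$ with steps that change nothing. The labels form a martingale, because the product is linear in each factor.

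During stage $j$, the product $A_{j-1}\cdots A_1$ is a permutation, so it preserves total variation. Given $q$, put $q'=qA_\ell\cdots A_{j+1}$. The two labels $P_{g,+}$ and $P_{g,-}$ obtained by moving $p_g$ satisfy

$$v(q,P_{g,+})+v(q,P_{g,-})\ge\mathrm{TV}(qP_{g,+},qP_{g,-})=\frac{2\delta}s\,\mathrm{TV}(q'\phi_g,q').$$

Each of these labels has probability $1/(2s)$. So every step that moves $p$ has gap at least $\delta\kappa/s^2$. The extra randomization at the end of a stage can only increase the gap, since $v$ is convex in $P$. All other gaps are nonnegative.

At the end of a stage, $\mathbb E\sum_g(p_g-\frac12)^2\le m\delta^2\le1/16$. So $p$ reaches the boundary with probability at most $1/4$. Proposition 2, with $\delta\ge1/(8\sqrt m)$ and $m\ge T/(2\ell)$, now gives

$$V_T\ge\frac34\,\ell m\,\frac{\delta\kappa}{s^2}\ge\frac{\kappa}{16s^2}\sqrt{\ell T}.\qquad∎$$

The lamplighter group and the free group on two generators both grow exponentially, so their minimax observed regrets have the same order. The first is amenable and has minimax expected regret zero. For the second, expected regret has the same order as observed regret.

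## 5 Conclusion

When the action set or the set of transformations is finite, one dimension determines the time needed to minimize expected regret, up to a slack $\delta$ in accuracy and a factor $1/\delta$ in time. The algorithm behind this bound is a form of regret matching, and we make no claim that it is computationally efficient.

For observed regret with unrestricted rewards, we have determined which varieties can be minimized on countable action sets. We have also found the rate against adaptive adversaries, up to a factor $O(\sqrt{\ln n})$, for every variety between external and swap regret. We have not found a quantitative characterization of observed regret for general varieties that omit the constant maps.
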